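# Optimality Theorem for Truth-Table Matrix Product States on a Ring

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we ask how far the truth-table construction of Matrix Product States (MPS) can be compressed. This construction realizes a boolean function with $m$ true rows with bond dimension $m$, while on a ring the Schmidt rank forces at most $\sqrt m$. We prove that the construction becomes exactly optimal on long rings, over every field, and we locate the transition. For almost all boolean functions with $m$ true rows it occurs at $\Theta(m^2\log m)$ variables. For the equality gate on $m$ letters it occurs between $m^2/4$ and $m^2/2$ nodes. The main tool is an inequality relating all the bond dimensions of a ring. It also shows that the subrank of $D\times D$ matrix multiplication is at most $D(D+1)/2$, which improves the bound $\lceil 3D^2/4\rceil$. Finally, we show that in the limit of long rings no approximation with bond dimension $D<m$ is better than keeping $D$ true rows and dropping the others.

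## 1 Introduction

### 1.1 Background

An MPS writes a function of many variables as the trace of a product of matrices, with one matrix for each variable. The format comes from many-body physics (Vidal, 2003; Perez-Garcia et al., 2007) and is also used as a learning model (Stoudenmire and Schwab, 2016). Its cost is governed by the size $D$ of the matrices, called the bond dimension.

Guo and Draper (2021) showed that MPS realize all boolean functions. Their construction gives one bond index to each true row of the truth table, so $m$ true rows cost bond dimension $m$. They propose Karnaugh maps to reduce this cost. However, their model is defined on a ring, and their construction uses only an open chain. This suggests another way to save. *If the closing bond is used, with arbitrary site-dependent matrices, can the truth-table construction be beaten?*

Rank arguments do not settle this. Cutting an arc out of a ring breaks two bonds, so they give at best $D\ge\sqrt m$. On short rings this is nearly the truth. The basic example is the equality gate on $m$ letters, which is the GHZ state. Strassen (1987) for three nodes, and Vrana and Christandl (2017) for any fixed number $n$ of nodes, showed that it has bond dimension $m^{1/2+o(1)}$.

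The largest equality gate that fits into bond dimension $D$ is known in algebraic complexity as the subrank of iterated matrix multiplication. If limits of MPS are allowed, it is called the border subrank. For $n=3$, Christandl et al. (2020) bounded the subrank by $D^2-D$, and Kopparty et al. (2020) showed that the border subrank equals $\lceil 3D^2/4\rceil$.

The closest work to ours is Chang et al. (2026), which treats all $n$ over $\mathbb C$. It gives a lower bound of order $D^2/n$ and an upper bound of about $\frac{n}{2(n-1)}D^2$ for the border subrank. The authors also state that the border subrank eventually stabilizes at $D$, and leave open when this happens. The qualitative fact that a sufficiently long ring forces $D=m$ is contained in their statement.

### 1.2 Our Contributions

We first show that the ring always helps up to a quadratic length. Every function with $m$ true rows and $n\le m^2/4$ variables has an MPS with bond dimension below $m$ (Theorem 2).

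Our main result (Theorem 4) goes the other way. It implies that if the equality gate on $m$ letters and $n$ nodes has bond dimension $D$, then

$$m\le D+\frac{D(D-1)}{n-1},$$

and that $D\ge m$ as soon as $n\ge m^2/2$. The earlier explicit upper bounds on $m$ stay above $D^2/2$ for every $n$. Ours improves their leading constant already for ordinary matrix multiplication (Corollary 9). For random boolean functions, we deduce that the truth-table construction becomes optimal at $n=\Theta(m^2\log m)$ (Theorem 8).

We then consider approximation. Stabilization of the border subrank says that the best error with $D<m$ is eventually positive. We find its limit (Theorem 10). In physical terms, the best fidelity of a periodic MPS with the $m$-level GHZ state tends to $D/m$, although the Schmidt rank allows $\min(1,D^2/m)$.

### 1.3 Set-up of the MPS Model

Fix a field $\mathbb F$, let $m,n\ge2$, and write $[m]=\{1,\dots,m\}$. An MPS on a finite alphabet is a function

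$$\Psi(x_1,\dots,x_n)=\operatorname{tr}\big(A_1^{x_1}A_2^{x_2}\cdots A_n^{x_n}\big),\qquad A_j^{x}\in\mathbb F^{D_{j-1}\times D_j},\quad D_0=D_n. \tag{1}$$

Bond $j$ joins nodes $j$ and $j+1$ cyclically, and the order of the variables is fixed. The bond dimension is $\max_jD_j$. By padding with zeros we may make all the $D_j$ equal. A kernel function $\phi$ is absorbed by setting $A_j^x=\sum_s\tilde A_j^s\phi^s(x)$, so our lower bounds hold for all kernels of all dimensions.

For a function $f$ with values in $\{0,1\}$, a *true row* is an input on which $f=1$. We write $D(f)$ for the least bond dimension of an MPS equal to $f$. If the true rows are $c_1,\dots,c_m$, the truth-table construction takes $A_j^x$ diagonal, with $i$-th entry $1$ if $c_i(j)=x$ and $0$ otherwise. Hence $D(f)\le m$.

The *equality gate* $\mathrm{EQ}_{m,n}:[m]^n\to\{0,1\}$ has the $m$ constant words $i^n=(i,\dots,i)$ as its true rows.

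## 2 Compression of the Truth-Table Construction

In this section we let pairs of true rows share a bond index. A path can then change from one row to another, and we must prevent such a path from closing up. The same requirement appears in the gossip schemes of West (1982), in which nobody hears their own information.

### 2.1 Merging True Rows

Name the true rows $u_1,\dots,u_{\lfloor m/2\rfloor}$ and $v_1,\dots,v_{\lceil m/2\rceil}$. We call a pair $\{u_p,v_q\}$ a *cell* of *level* $p+q$. There are $\lfloor m^2/4\rfloor$ cells on $m-1$ levels, and cells of the same level are disjoint.

**Lemma 1.** *Assign to each cell an interval of bonds in $\{1,\dots,n\}$, possibly empty. Suppose that:*

*(a) if two cells share a row, all bonds of the cell of lower level precede all bonds of the other;*

*(b) the two rows of a cell agree at every node whose two bonds both lie in its interval.*

*If $k_j$ cells use bond $j$, then $f$ has an MPS with entries in $\{0,1\}$ and $D_j=m-k_j$.*

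*Proof.* By (a), the cells using bond $j$ are disjoint. These cells and the remaining single rows partition the true rows into $m-k_j$ classes, which we take as the indices of bond $j$. Set $A_j^x(\alpha,\beta)=1$ if some true row $w\in\alpha\cap\beta$ has $w(j)=x$. Set all other entries to $0$.

Then $\Psi(x)$ counts the closed paths $(\alpha_0,\dots,\alpha_n=\alpha_0)$ with $A_j^{x_j}(\alpha_{j-1},\alpha_j)=1$ for all $j$. Each true row gives one such path. We show that there are no others.

Given a closed path, choose true rows $w_j\in\alpha_{j-1}\cap\alpha_j$ with $w_j(j)=x_j$, and put $w_{n+1}=w_1$. If $w_j\ne w_{j+1}$, these rows form a cell using bond $j$, and we say that there is a *switch* at $j$. Choose the $w_j$ with the fewest switches.

Two successive switches use different cells. Otherwise, by (b), we could replace the row used between them by its partner and remove both switches.

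Let $z_0,\dots,z_k$ be the rows visited in order, so that $z_0=z_k=w_1$. They alternate between the two families. The cells $\{z_s,z_{s+1}\}$ and $\{z_{s+1},z_{s+2}\}$ are different, so by (a) the second has the higher level. Thus $z_{s+2}$ has a larger subscript than $z_s$. Now $z_k=z_0$ forces $k=0$, so $x=w_1$ and the path is the path of this true row. $\square$

**Theorem 2.** *Let $f$ have $n$ variables and $m$ true rows, and let $k\ge1$. If*

$$kn+(k-1)(m-1)\le\lfloor m^2/4\rfloor,$$

*then $f$ has an MPS with entries in $\{0,1\}$ and bond dimension $m-k$. In particular, $D(f)<m$ whenever $n\le m^2/4$.*

*Proof.* Divide each level into groups of $k$ cells, discarding at most $k-1$ cells per level. This leaves at least $n$ groups. List them by nondecreasing level, and for $j\le n$ give the single bond $j$ to the cells of the $j$-th group. Condition (a) holds and (b) is vacuous, so Lemma 1 applies. $\square$

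**Example (Four true rows, four nodes).** We merge $\{u_1,v_1\}$, $\{u_1,v_2\}$, $\{u_2,v_1\}$ and $\{u_2,v_2\}$ in this order. Table 1 gives the resulting paths, which use bond dimension $3$.

| True row | Bond 1 | Bond 2 | Bond 3 | Bond 4 |
|:-:|:-:|:-:|:-:|:-:|
| $u_1$ | 1 | 1 | 1 | 1 |
| $u_2$ | 2 | 2 | 2 | 2 |
| $v_1$ | 1 | 3 | 2 | 3 |
| $v_2$ | 3 | 1 | 3 | 2 |

*Table 1: The bond indices visited by the four true rows.*

### 2.2 MPS with Nonnegative Entries

Without cancellations, the length $m^2/4$ in Theorem 2 cannot be improved.

**Corollary 3.** *The gate $\mathrm{EQ}_{m,n}$ has an MPS with nonnegative real entries and bond dimension below $m$ if and only if $n\le m^2/4$.*

*Proof.* Theorem 2 gives one direction. For the other, choose a closed path of positive weight for each constant word. At every bond two of these paths meet, and we record one such pair of letters.

If a pair is recorded twice, or three recorded pairs form a triangle, we can splice the paths at those bonds. This gives a closed path of positive weight for a nonconstant word, which is impossible. So the recorded pairs form a triangle-free graph with $m$ vertices and $n$ edges, and $n\le m^2/4$ by Mantel (1907). $\square$

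## 3 Optimality of the Truth-Table Construction

We now allow arbitrary entries. Splicing no longer gives a contradiction, because unwanted paths can cancel.

### 3.1 Main Results and Techniques

Let $t(m,D)$ be the least number of ordered pairs of distinct objects sharing a box, when $m$ objects are placed in $D$ boxes:

$$t(m,D)=\min\Big\{\sum_{\alpha=1}^Dg_\alpha(g_\alpha-1):\ g_\alpha\in\mathbb Z_{\ge0},\ \sum_\alpha g_\alpha=m\Big\}.$$

The inequality $g(g-1)\ge2(g-1)$ for integers $g$ and the Cauchy–Schwarz inequality give

$$t(m,D)\ge2(m-D),\qquad t(m,D)\ge m\Big(\frac mD-1\Big). \tag{2}$$

**Theorem 4.** *If the MPS (1) equals $\mathrm{EQ}_{m,n}$ over any field, then*

$$\sum_{j=1}^{n-1}t(m,D_j)\le m(D_0-1).$$

The idea is to attach to each letter an integer between $1$ and $D_0$, called its depth. It counts how many generic rows of the partial matrix product are needed to recognize that letter. Depths never decrease along the ring. We show that their sum increases by at least $t(m,D_j)$ at bond $j$, by placing the letters in a Young diagram with at most $D_j$ columns. Using generic coordinates to turn a subspace into a staircase shape is the idea behind algebraic shifting (Kalai, 2002).

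An MPS remains valid over an extension field, so we assume that $\mathbb F$ is infinite.

### 3.2 The Young Diagram of a Space of Matrices

Let $Y\in\mathbb F^{D_0\times D_0}$ be invertible, and let $Y_\tau$ consist of its first $\tau$ rows. For a subspace $\mathcal X\subseteq\mathbb F^{D_0\times D}$ and a matrix $L\notin\mathcal X$ of the same size, define

$$\lambda_\tau(\mathcal X)=\dim Y_\tau\mathcal X-\dim Y_{\tau-1}\mathcal X,\qquad h(L\mid\mathcal X)=\min\{\tau:\ Y_\tau L\notin Y_\tau\mathcal X\}.$$

Here $\dim Y_0\mathcal X=0$. We call $h(L\mid\mathcal X)\in[D_0]$ the *depth* of $L$ over $\mathcal X$.

**Lemma 5.** *Given finitely many subspaces $\mathcal X$, with possibly different $D$, we can choose $Y$ so that each of them has the following properties.*

*(a) $D\ge\lambda_1(\mathcal X)\ge\dots\ge\lambda_{D_0}(\mathcal X)\ge0$. Thus $\lambda(\mathcal X)$ is a Young diagram with at most $D$ columns.*

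*(b) If $L\notin\mathcal X$, then $\lambda(\mathcal X+\mathbb FL)$ is obtained from $\lambda(\mathcal X)$ by adding one box in row $h(L\mid\mathcal X)$.*

*(c) If a matrix $A$ and a subspace $\mathcal X'$ satisfy $\mathcal XA\subseteq\mathcal X'$ and $LA\notin\mathcal X'$, then $h(L\mid\mathcal X)\le h(LA\mid\mathcal X')$.*

*Proof.* (a) For $T\subseteq[D_0]$, let $r(T)$ be the dimension of the span of the linear functionals

$$X\mapsto(YX)_{a\beta}\qquad(a\in T,\ \beta\in[D])$$

on $\mathcal X$. This is the rank of a matrix whose entries are linear in $Y$. It therefore attains its maximum on a nonempty Zariski-open set of matrices $Y$, and that maximum depends only on $|T|$. Choose an invertible $Y$ in all of these finitely many open sets.

Then $r(T)=r_{|T|}$, where $r_\tau=\dim Y_\tau\mathcal X$. Dimensions of spans satisfy

$$r(T\cup T')+r(T\cap T')\le r(T)+r(T').$$

Taking $T=\{1,\dots,\tau\}$ and $T'=\{2,\dots,\tau+1\}$ gives $r_{\tau+1}+r_{\tau-1}\le2r_\tau$. Also $r_1\le D$, and $r_\tau$ is nondecreasing.

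(b) Adding $L$ raises $\dim Y_\tau\mathcal X$ by one if $\tau\ge h(L\mid\mathcal X)$, and leaves it unchanged otherwise.

(c) If $Y_\tau L\in Y_\tau\mathcal X$, then $Y_\tau LA\in Y_\tau\mathcal X'$. $\square$

### 3.3 Growth of the Depth at a Bond

Suppose that (1) equals $\mathrm{EQ}_{m,n}$, and let $1\le j\le n-1$. Put $L_j(i)=A_1^i\cdots A_j^i$. Let $\mathcal N_j$ be the span of the products $A_1^{x_1}\cdots A_j^{x_j}$ over nonconstant words, so that $\mathcal N_1=0$. For $S\subseteq[m]$, set

$$\mathcal X_j(S)=\mathcal N_j+\operatorname{span}\{L_j(i):i\in S\}\subseteq\mathbb F^{D_0\times D_j}.$$

The functional $X\mapsto\operatorname{tr}(XA_{j+1}^i\cdots A_n^i)$ equals $1$ at $L_j(i)$ and vanishes on $\mathcal X_j([m]\setminus\{i\})$. Hence $L_j(i)$ does not lie in this subspace.

Choose one $Y$ by Lemma 5 for all the spaces $\mathcal X_j(S)$, and define

$$h_j^-(i)=h\big(L_j(i)\mid\mathcal N_j\big),\qquad h_j^+(i)=h\big(L_j(i)\mid\mathcal X_j([m]\setminus\{i\})\big).$$

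**Lemma 6.** *For $1\le j\le n-1$,*

$$\sum_{i=1}^m h_j^+(i)-\sum_{i=1}^mh_j^-(i)\ge t(m,D_j).$$

*Proof.* Start from $\mathcal N_j$ and add the $m$ matrices $L_j(i)$ in any order. By Lemma 5(b), each letter adds one box. By Lemma 5(c) with $A$ the identity, the box of letter $i$ lies in a row between $h_j^-(i)$ and $h_j^+(i)$.

The set of new boxes is $\lambda(\mathcal X_j([m]))\setminus\lambda(\mathcal N_j)$, which does not depend on the order. Suppose that in column $\alpha\in[D_j]$ it has $g_\alpha$ boxes, in rows $a_\alpha,\dots,a_\alpha+g_\alpha-1$. Then $\sum_\alpha g_\alpha=m$. Every intermediate shape is a Young diagram, so each column is filled in order of increasing row number.

First add the letters in order of nonincreasing $h_j^-$. The first letter to enter column $\alpha$ lands in row $a_\alpha$, so it has $h_j^-\le a_\alpha$. By the choice of order, so do all later letters. Therefore

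$$\sum_ih_j^-(i)\le\sum_\alpha g_\alpha a_\alpha.$$

Now add the letters in order of nonincreasing $h_j^+$ instead. The last letter to enter column $\alpha$ has $h_j^+\ge a_\alpha+g_\alpha-1$, and so do all earlier letters. Therefore

$$\sum_ih_j^+(i)\ge\sum_\alpha g_\alpha(a_\alpha+g_\alpha-1).$$

The difference is at least $\sum_\alpha g_\alpha(g_\alpha-1)\ge t(m,D_j)$. $\square$

**Proof of Main Theorem 4.** Let $j\le n-2$. The space $\mathcal X_j([m]\setminus\{i\})$ is spanned by the products of all words of length $j$ other than $i^j$. Appending $i$ to any such word gives a nonconstant word. Hence

$$\mathcal X_j([m]\setminus\{i\})\,A_{j+1}^i\subseteq\mathcal N_{j+1},\qquad L_j(i)A_{j+1}^i=L_{j+1}(i).$$

By Lemma 5(c), $h_j^+(i)\le h_{j+1}^-(i)$. Summing Lemma 6 over $j$, we get

$$\sum_{j=1}^{n-1}t(m,D_j)\le\sum_{i=1}^m\big(h_{n-1}^+(i)-h_1^-(i)\big)\le m(D_0-1).\qquad\square$$

**Example (A case of equality).** Take $n=3$, and let the letters be the pairs $(p,q)\in[P]\times[Q]$. Let the three bonds carry $p$, $q$ and $(p,q)$. This realizes $\mathrm{EQ}_{PQ,3}$ with $(D_0,D_1,D_2)=(P,Q,PQ)$. Both sides of Theorem 4 equal $PQ(P-1)$.

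### 3.4 The Transition for Boolean Functions

Call an arc of consecutive nodes *separating* if the true rows of $f$ have pairwise different restrictions to it. Let $b(f)$ be the largest number of disjoint separating arcs. Thus $b(\mathrm{EQ}_{m,n})=n$.

**Corollary 7.** *Let $f$ have $m$ true rows, and let $b=b(f)\ge2$ and $D=D(f)$. Then*

$$m\le D+\frac{D(D-1)}{b-1},\qquad m-D\le\frac{m(m-2)}{2(b-1)}.$$

*In particular, $D(f)=m$ if $b\ge m^2/2$.*

*Proof.* Enlarge the $b$ arcs until they partition the ring. For $(i_1,\dots,i_b)\in[m]^b$, consider the input that agrees with $c_{i_k}$ on the $k$-th arc for each $k$. These inputs are distinct, and such an input is a true row exactly when $i_1=\dots=i_b$. Multiplying the matrices along each arc therefore gives an MPS for $\mathrm{EQ}_{m,b}$ with bond dimension $D$.

By Theorem 4, $(b-1)\,t(m,D)\le m(D-1)$. Both bounds now follow from (2). For the second, either $D=m$ or $D-1\le m-2$. If $b\ge m^2/2$, the second bound is less than $1$. $\square$

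Together with Theorem 2, this gives

$$\Big\lfloor\frac{m^2}{4(n+m)}\Big\rfloor\le m-D(\mathrm{EQ}_{m,n})\le\frac{m(m-2)}{2(n-1)}.$$

For an explicit boolean function with $D(f)=m$, take $m$ distinct binary words of length $\lceil\log_2m\rceil$ and repeat each one $\lceil m^2/2\rceil$ times to form a true row. For typical boolean functions, a length of this order is both necessary and sufficient.

**Theorem 8.** *Let $f$ be uniformly random among the boolean functions of $n=n(m)\ge\log_2m$ variables with exactly $m$ true rows. With probability tending to $1$ as $m\to\infty$, the following hold over every field:*

*(a) $D(f)=m$ if $n\ge2m^2\log_2m$;*

*(b) $D(f)<m$ if $n\le\frac19m^2\log_2m$.*

*Proof.* By Theorem 2 we may assume $n>m^2/4$. Then $m$ independent uniform rows are distinct with probability tending to $1$, so we may work with independent rows.

(a) Take disjoint arcs of length $\lceil2\log_2m\rceil+1$. There are at least $(1-o(1))m^2$ of them. By a union bound over pairs of rows, each is separating with probability at least $3/4$, and these events are independent. Chebyshev's inequality gives $b(f)\ge m^2/2$ with probability tending to $1$. Now apply Corollary 7.

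(b) Let $\ell=\lfloor\frac12\log_2m\rfloor$, and divide the bonds $1,\dots,n$ into $\lceil n/\ell\rceil\le(\frac29+o(1))m^2$ intervals of length at most $\ell$. Process the intervals from left to right, and the levels of Section 2.1 in increasing order. Leave a level as soon as it has fewer than $m^{2/3}$ unused cells.

For each interval, look for an unused cell of the current level whose rows agree at the nodes inside the interval, and assign the interval to that cell. The bits at those nodes have not been examined before, and cells of one level are disjoint. So each candidate succeeds independently with probability at least $2^{-\ell}\ge m^{-1/2}$. The search fails with probability at most $\exp(-m^{1/6})$, and with probability tending to $1$ it never fails.

The levels supply at least $\lfloor m^2/4\rfloor-m^{5/3}$ cells, which is enough for large $m$. Lemma 1 now applies with every $k_j=1$. $\square$

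### 3.5 Relation between MPS and Matrix Multiplication

Let $Q_n(D)$ be the subrank of the tensor $\operatorname{tr}(X_1\cdots X_n)$, where the $X_j$ are $D\times D$ matrices. By definition, this is the largest $m$ for which substitutions $X_j=\sum_iz_{j,i}A_j^i$ turn the tensor into $\sum_{i=1}^mz_{1,i}\cdots z_{n,i}$. Equivalently, it is the largest $m$ with $D(\mathrm{EQ}_{m,n})\le D$.

**Corollary 9.** *Over every field,*

$$Q_n(D)\le D+\frac{D(D-1)}{n-1}.$$

*In particular, $D\times D$ matrix multiplication has subrank $Q_3(D)\le D(D+1)/2$. Moreover, $Q_n(D)>D$ if $n\le(D+1)^2/4$, and $Q_n(D)=D$ if $n>(D^2+1)/2$.*

*Proof.* The inequality follows from Theorem 4 and (2). For the last sentence, take $m=D+1$. Theorem 2 gives an MPS when $n\le(D+1)^2/4$, while Theorem 4 requires $2(n-1)\le D^2-1$. $\square$

The border subrank for $n=3$ is $\lceil3D^2/4\rceil$ (Strassen, 1987; Kopparty et al., 2020). So the subrank and the border subrank of matrix multiplication differ by a factor of at least $3/2-o(1)$. This also shows that Theorem 4 fails for limits of MPS, and approximation needs a separate argument.

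### 3.6 Approximation in the Infinitely Long Limit

We now take $\mathbb F=\mathbb R$ or $\mathbb C$, and write $\|\Psi\|^2=\sum_x|\Psi(x)|^2$.

**Theorem 10.** *For $1\le D<m$ there are constants $C,\gamma>0$, depending only on $m$ and $D$, such that every $f$ with $m$ true rows and $b(f)\ge2$ satisfies*

$$m-D-C\,b(f)^{-\gamma}\ \le\ \inf_\Psi\|\Psi-f\|^2\ \le\ m-D.$$

*The infimum is over all MPS with bond dimension $D$.*

These MPS are closed under scaling, so the infimum equals $m(1-F)$, where $F$ is the supremum of the fidelity $|\langle\Psi,f\rangle|^2/(\|\Psi\|^2\|f\|^2)$. Hence $F\to D/m$ as $b(f)\to\infty$. The theorem rests on the following lemma.

**Lemma 11.** *For every $D$ there are $C',\gamma>0$ such that every complex MPS $\Psi$ on $[D+1]^n$ with bond dimension $D$ satisfies*

$$\min_i|\Psi(i^n)|\le C'n^{-\gamma}\|\Psi\|.$$

We use the inequality of Carbery and Wright (2001, Theorem 8). There is an absolute constant $C_0$ such that every nonzero real polynomial $G$ of degree at most $K$ in independent Gaussian variables satisfies

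$$\Pr\big(|G|\le\varepsilon\,\mathbb E|G|\big)\le C_0K\varepsilon^{1/K}\qquad(\varepsilon>0). \tag{3}$$

*Proof.* Assume $\|\Psi\|=1$ and $\delta=\min_i|\Psi(i^n)|>0$.

*Step 1: making the letters symmetric.* Let $N$ be a multiple of $D+1$. Let $\Sigma\subset[D+1]^N$ consist of the tuples in which all letters occur equally often. Put $M=|\Sigma|$ and $H=D^N$. Since $M\ge(D+1)^N/(N+1)^{D+1}$, we can fix $N=N(D)$ with $M>H$.

For $\sigma\in\Sigma$, put $B_j^\sigma=A_j^{\sigma_1}\otimes\cdots\otimes A_j^{\sigma_N}$. These $H\times H$ matrices define an MPS $\Phi$ on $\Sigma^n$, which is a subarray of $\Psi^{\otimes N}$. Thus $\|\Phi\|\le1$ and $|\Phi(\sigma^n)|\ge\delta^N$. The group $S_N$ acts transitively on $\Sigma$, and

$$B_j^{g\sigma}=U_gB_j^\sigma U_g^{-1}, \tag{4}$$

where the permutation matrix $U_g$ permutes the tensor factors.

*Step 2: an upper bound on off-diagonal entries.* Let $y_1,\dots,y_H\in\mathbb C^H$ be independent standard complex Gaussian row vectors. Let $\mathcal F_{j,\tau}\subseteq\mathbb C^{\Sigma^j}$ be the span of the functions

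$$w\mapsto y_aB_1^{w_1}\cdots B_j^{w_j}v\qquad(a\le\tau,\ v\in\mathbb C^H).$$

Let $\Pi_{j,\tau}$ be the orthogonal projection onto this space. Let $P_{j,\tau}$ be its $M\times M$ principal submatrix indexed by the constant words, so that $P_{j,0}=0$. Write $e_w$ for the indicator vector of a word $w$.

For $j\ge2$ we have $\mathcal F_{j,\tau}\subseteq\mathcal F_{j-1,\tau}\otimes\mathbb C^\Sigma$. The projections of $e_{\sigma^j}$ onto the smaller and the larger space are

$$z=\Pi_{j,\tau}e_{\sigma^j},\qquad u=(\Pi_{j-1,\tau}e_{\sigma^{j-1}})\otimes e_\sigma.$$

The vector $u$ vanishes at $\rho^j$ for every $\rho\ne\sigma$. By Pythagoras' theorem,

$$\sum_{\rho\ne\sigma}|P_{j,\tau}(\rho,\sigma)|^2\le\|u-z\|^2=P_{j-1,\tau}(\sigma,\sigma)-P_{j,\tau}(\sigma,\sigma). \tag{5}$$

Let $\Delta_j$ be the sum of the left side over all $\sigma\in\Sigma$ and $\tau\in[H]$. The diagonal entries lie in $[0,1]$, so (5) telescopes to

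$$\sum_{j=2}^n\Delta_j\le MH. \tag{6}$$

Almost surely the $y_a$ form a basis, and then $\Phi\in\mathcal F_{n,H}$. Together with (5), this gives

$$P_{j,H}(\sigma,\sigma)\ge P_{n,H}(\sigma,\sigma)\ge\frac{|\Phi(\sigma^n)|^2}{\|\Phi\|^2}\ge\delta^{2N}. \tag{7}$$

*Step 3: a singular matrix with a large diagonal.* Fix $j\ge2$. The matrix $R_\tau=P_{j,\tau}-P_{j,\tau-1}$ is a principal submatrix of an orthogonal projection of rank at most $H<M$. It is therefore singular, with diagonal entries in $[0,1]$.

By (4), relabelling all letters by $g$ has the same effect on $\mathcal F_{j,\tau}$ as replacing each $y_a$ by $y_aU_g$. This replacement preserves the Gaussian law, so the law of $R_\tau(\sigma,\sigma)$ does not depend on $\sigma$.

Put $\theta=\delta^{2N}/(2H)$. By (7), there is one $\tau$ for which $q_\sigma=R_\tau(\sigma,\sigma)$ has mean at least $2\theta$ for every $\sigma$. Hence

$$\Pr(q_\sigma\ge\theta)\ge\theta. \tag{8}$$

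Each space $\mathcal F_{j,\tau}$ is spanned by at most $H^2$ vectors that are linear in $y$, and a fixed subfamily of them is a basis for almost every $y$. The squared distance from $e_{\sigma^j}$ to this space is then a ratio of two Gram determinants. Each has degree at most $2H^2$ in the real and imaginary parts of $y$. Since $q_\sigma$ is a difference of two such squared distances, almost surely $q_\sigma=G_1/G_2$ for nonzero real polynomials of degree at most $K=4H^2$.

Let $\kappa=\mathbb E|G_1|/\mathbb E|G_2|$, $C_1=2C_0K+2$ and $\varepsilon=(\theta/(2MC_1))^K$. Apply (3) and Markov's inequality to both polynomials. Outside an event of probability at most $C_1\varepsilon^{1/K}=\theta/(2M)$, we get

$$\varepsilon^2\kappa<q_\sigma<\varepsilon^{-2}\kappa.$$

Comparison with (8) gives $\kappa>\varepsilon^2\theta$. So $q_\sigma>\varepsilon^4\theta$ with probability at least $1-1/(2M)$. With probability at least $1/2$, this holds for all $\sigma$ at once.

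*Step 4: conclusion.* A singular matrix is not strictly diagonally dominant. On the last event, $R_\tau$ therefore has an off-diagonal entry of modulus at least $\varepsilon^4\theta/M$. One of $P_{j,\tau}$ and $P_{j,\tau-1}$ then has an off-diagonal entry of at least half this modulus. Thus

$$\mathbb E\Delta_j\ge\frac12\Big(\frac{\varepsilon^4\theta}{2M}\Big)^2=c\,\delta^{1/\gamma},\qquad\gamma=\frac1{2N(8K+2)},$$

where $c>0$ depends only on $D$. This holds for every $j\ge2$, so (6) gives $(n-1)\,c\,\delta^{1/\gamma}\le MH$. $\square$

**Proof of Theorem 10.** The truth-table construction applied to $D$ of the true rows has squared error $m-D$.

For the lower bound we may assume $\|\Psi\|\le2\sqrt m$, since otherwise the squared error exceeds $m$. Choose any $D+1$ true rows, and restrict $\Psi$ as in the proof of Corollary 7. The result is an MPS on $[D+1]^{b(f)}$ with bond dimension $D$ and norm at most $\|\Psi\|$. By Lemma 11, one of the chosen rows has

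$$|\Psi(c_i)|\le\eta:=2C'\sqrt m\,b(f)^{-\gamma}.$$

So at least $m-D$ true rows satisfy this bound, and each of them contributes at least $1-2\eta$ to the squared error. $\square$

## 4 Conclusion

We studied whether the closing bond of a ring can improve the truth-table construction of MPS. It always can when $n\le m^2/4$. It cannot save a single bond index once the ring contains $m^2/2$ disjoint separating arcs, whatever the field and the kernel. For almost all boolean functions with $m$ true rows, the change happens at $n=\Theta(m^2\log m)$. As the number of separating arcs grows, dropping true rows also becomes asymptotically the best way to approximate with a smaller bond dimension.

Three questions remain open. For the equality gate, the transition is exactly at $\lfloor m^2/4\rfloor$ with nonnegative entries, and we do not know whether cancellations can use any of the remaining factor of two. When $n$ is much smaller than $m$, we do not know whether the lower bound $D=\Omega(\sqrt{mn})$ from Corollary 7 is attained. Finally, the exponent $\gamma$ in Theorem 10 is very small, and we do not know whether a length polynomial in $m$ suffices for approximation.
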